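# The Optimal Noise Threshold and Convergence Rate of a Continuous-time Stochastic ADMM Method for Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic differential equation with which Guo, Wang and Xiao model a stochastic linearized ADMM for minimizing $f(x)+h(Ax)$. Their main theorem gives almost-sure convergence of bounded trajectories under a Łojasiewicz inequality when the remaining noise energy decays like $t^{-a}$ with $a>1$. For a semialgebraic regularizer $h$ and a smooth loss $f$, which need not be analytic or definable, we weaken this condition to $a>2\theta-1$, where $\theta$ is the Łojasiewicz exponent. We also replace boundedness by the existence of one cluster point. The trajectory then converges almost surely at every polynomial rate with exponent below $\min\{\frac{a+1-2\theta}{4\theta},\frac{1-\theta}{2\theta-1}\}$. The noise may be degenerate, anisotropic and arbitrarily irregular in time. We show that both the threshold and the exponent are optimal.

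## 1 Introduction

We are concerned with the composite problem

$$\min_{x\in\mathbb R^n}H(x):=f(x)+h(Ax),\tag{1}$$

with a smooth nonconvex loss $f$, a weakly convex regularizer $h$ and a matrix $A\in\mathbb R^{m\times n}$. Let $h_\mu$ be the Moreau envelope of $h$, and put $H_\mu:=f+h_\mu\circ A$. Guo, Wang and Xiao [10] model their stochastic proximal linearized ADMM by the stochastic differential equation (SDE)

$$d\mathbf x(t)=-\frac1\lambda\nabla H_\mu(\mathbf x(t))\,dt+\frac1{\lambda\sqrt\rho}\,\sigma_t\,dW(t),\tag{2}$$

where $\lambda,\rho>0$ and $\sigma_t=\sigma(\mathbf x(t))$. They measure the noise by its remaining energy $U_t:=\int_t^\infty\|\sigma_s\|_{\rm F}^2\,ds$. Their Theorem 4 states that a bounded trajectory converges almost surely if $H_\mu$ satisfies a Łojasiewicz inequality at its cluster points and $\mathbb E[U_t]\le C(1+t)^{-a}$ for some $a>1$.

The same threshold appears elsewhere in the nonconvex literature. Dereich and Kassing [6] prove convergence for gradient-like SDEs with $\|\sigma_t\|=O(t^{-\beta})$ and $\beta>1$, which corresponds to $a=2\beta-1>1$. They also give a divergent example in their class with $\beta=1$. For discrete methods, see Tadić [21], Benaïm [3] and the time-window analyses [17, 18]. The standard argument bounds $\int\|\nabla H_\mu(\mathbf x(t))\|\,dt$, and in our notation it yields the rate exponent

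$$\min\Big\{\frac{a-1}2,\ \frac{1-\theta}{2\theta-1}\Big\}.\tag{3}$$

It cannot reach $a\le1$, where this integral can diverge even for a quadratic objective. For convex objectives, a square-integrable noise bound suffices [14].

**Contributions.** Suppose that $h$ is semialgebraic and that $f$ is $C^\infty$, semialgebraic, or a sum of two such functions. Define

$$\kappa(a,\theta):=\min\Big\{\frac{a+1-2\theta}{4\theta},\ \frac{1-\theta}{2\theta-1}\Big\},\qquad \theta\in[1/2,1),\tag{4}$$

where a fraction with denominator $2\theta-1$ is $+\infty$ for $\theta=1/2$.

1. Theorem 1 proves almost-sure convergence whenever $a>2\theta-1$, at the rate $O(t^{-q})$ for every $q<\kappa(a,\theta)$. The Łojasiewicz inequality is needed at only one cluster point, and boundedness is not assumed. The exponent (4) exceeds (3) whenever $a<1/(2\theta-1)$.
2. Theorem 2 shows that the threshold and the exponent are optimal. Its examples satisfy the standing assumptions of [10]. They also show that the faster in-expectation rate stated in [10, Theorem 5(ii)] is false in general.

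Our upper bounds are pathwise, with random constants. The structural condition on $f$ and $h$ is not imposed in [10], although it admits all the regularizers named there. Without it, our proof still gives convergence for $a>1$ (Remark 2).

The main tool is Proposition 1, which controls displacement through the integral of the objective gap. Its proof uses Lipschitz vector fields tangent to singular sets, an idea from the stratification theory of Mostowski [15] and Parusiński [16]. Halupczok and Yin [11] approach that theory through valued fields, and [13, 5] use stratifications to prove convergence of subgradient methods with steps of order $1/k$. We construct the vector fields from derivations and a theorem of Fefferman and Shvartsman [7]. We then combine them with Young's summation estimate [22] and a scaling argument in the style of Simon [20].

**Organization.** Section 2 fixes the setting, and Section 3 proves the displacement inequality. Sections 4 and 5 treat the objective values and the trajectories. Section 6 gives the matching examples. Appendix A contains the algebraic tools.

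## 2 Notations and Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $u_+:=\max\{u,0\}$. Constants $c,C>0$ may change between occurrences.

### 2.1 Semialgebraic Families and Łojasiewicz Inequality

We refer to [4] for semialgebraic geometry. A *semialgebraic family* is a collection $\{G(p,\cdot):p\in P\}$, where the set $P$ and the function $G:P\times\mathbb R^n\to\mathbb R$ are semialgebraic. The set $P$ may be unbounded.

A $C^1$ function $F$ satisfies the *Łojasiewicz inequality with exponent $\theta$* at $x^*$ if

$$|F(x)-F(x^*)|^\theta\le C\|\nabla F(x)\|\tag{5}$$

near $x^*$. The inequality persists when $\theta$ is increased, so we take $\theta\in[1/2,1)$.

### 2.2 Stochastic Differential Equation

In (2), $W$ is a finite-dimensional Brownian motion and $\sigma_t$ is any progressively measurable, locally square-integrable matrix process. Put $F:=H_\mu/\lambda$ and $N_t:=(\lambda\sqrt\rho)^{-1}\int_0^t\sigma_s\,dW(s)$, so that

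$$\mathbf x(t)=\mathbf x(0)-\int_0^t\nabla F(\mathbf x(s))\,ds+N_t.$$

For $a>0$, let

$$\Omega_a:=\{U_t=O(t^{-r})\text{ for every }r<a\}.$$

If $\mathbb E[U_t]\le C(1+t)^{-a}$, then $\mathbb P(\Omega_a)=1$, because $U$ is nonincreasing and $\sum_j2^{jr}\mathbb E[U_{2^j}]<\infty$ for $r<a$.

Each coordinate of $N$ is a Brownian motion evaluated at its own quadratic variation [19, Chapter V]. Brownian paths are locally Hölder of every order below $1/2$. Hence, almost surely on $\Omega_a$, for every $\gamma\in(0,1/2)$ there is $K_\gamma<\infty$ with

$$\|N_t-N_s\|\le K_\gamma(U_s-U_t)^\gamma,\qquad 0\le s\le t.\tag{6}$$

This is the only property of stochastic integrals used in the upper bounds.

### 2.3 Assumption

**Assumption 1**

*(i) The functions $f$ and $h$ are bounded below, $\nabla f$ is $L_f$-Lipschitz, $h$ is proper, lower semicontinuous and $\varrho$-weakly convex, and $0<\mu<1/\varrho$.*

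*(ii) The function $h$ is semialgebraic, and $f$ is the sum of a $C^\infty$ function and a semialgebraic function.*

**Remark 1** By (i), $F$ is bounded below and $\nabla F$ is $L$-Lipschitz for some $L>0$. Moreau envelopes of semialgebraic functions are semialgebraic. Thus (ii) gives $F=F_1+F_2$, where $F_1$ is $C^\infty$ and $F_2$ is semialgebraic and $C^1$.

## 3 A Displacement Inequality for Semialgebraic Functions

This section is deterministic. We first construct the vector fields and then apply them.

### 3.1 Lipschitz Vector Fields

Fix a free ultrafilter on $\mathbb N$. A property holds for *most* $\nu$ if it holds on a member of the ultrafilter. Limits in $\nu$ are taken along the ultrafilter.

Real sequences, identified when they agree for most $\nu$, form a real closed field ${}^*\mathbb R$. Its complexification ${}^*\mathbb C$ is algebraically closed. A semialgebraic relation holds between classes exactly when it holds between representatives for most $\nu$; see [9]. We write $u\preccurlyeq v$ if $|u|\le C|v|$ for some real $C$. An element $u\preccurlyeq1$ is called *bounded* and has a finite limit. It is *infinitesimal* if this limit is zero.

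A derivation $D:K\to{}^*\mathbb C$ on a subfield $K$ is *monotone* if $Du\preccurlyeq u$ for every $u\in K$.

Let $G^\nu=G(p^\nu,\cdot)$ be a sequence in a semialgebraic family of $C^1$ functions. Let $K_0\subset{}^*\mathbb R$ be the countable field generated by the coordinates of the class of $(p^\nu)$ and the coefficients defining the family. The limits of the bounded elements of $K_0$ form a countable field $k_0\subset\mathbb R$.

A *type* consists of a set $I\subset\{1,\dots,n\}$ and polynomials $Q_l\in k_0[X_I,X_l]$ for $l\notin I$. A point $y\in\mathbb R^n$ *has this type* if its coordinates $y_I$ are algebraically independent over $k_0$ and

$$Q_l(y)=0\ne\partial_lQ_l(y),\qquad l\notin I.$$

There are countably many types. Every point has one, obtained from a transcendence basis and minimal polynomials.

**Lemma 1** *Let $z^\nu\in\mathbb R^n$ be a bounded sequence whose limit $y$ has type $(I,(Q_l))$, and let $i\in I$. There are $\Lambda<\infty$ and, for most $\nu$, $\Lambda$-Lipschitz maps $w^\nu:\mathbb R^n\to\mathbb R^n$ such that*

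$$|\langle w^\nu,\nabla G^\nu\rangle|\le\Lambda|G^\nu|\quad\text{on }\mathbb R^n.\tag{7}$$

*Moreover, $w^\nu(z^\nu)$ has a finite limit $w$, which is orthogonal to every $\nabla Q_l(y)$ and satisfies $w_j=\delta_{ij}$ for $j\in I$.*

*Proof.* Lift the coefficients of $Q_l$ to bounded elements of $K_0$. Their representatives give polynomials $Q_l^\nu\to Q_l$. Let $S^\nu_\Lambda(z)$ be the compact convex set of vectors $w$ with

$$\|w\|\le\Lambda\|z\|,\qquad|\langle w,\nabla g(z)\rangle|\le\Lambda|g(z)|\quad\text{for }g\in\{G^\nu\}\cup\{Q_l^\nu:l\notin I\}.$$

For $z=z^\nu$ we also require $w_j=\delta_{ij}$ for $j\in I$. Call $\Lambda$ *admissible for $\nu$* if $S^\nu_\Lambda$ has a $\Lambda$-Lipschitz selection on every set of at most $2^{n+1}$ points. Admissibility is preserved when $\Lambda$ increases.

We claim that some $\Lambda$ is admissible for most $\nu$. Otherwise, let $\Lambda_\nu$ be the largest inadmissible integer in $[1,\nu]$. It exists for most $\nu$, and $\Lambda_\nu\to\infty$. Choose $2^{n+1}$ points on which the selection fails for $\Lambda_\nu$. Denote their classes by $Z^1,Z^2,\ldots\in{}^*\mathbb R^n$, and the class of $(z^\nu)$ by $Z$.

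Let $R$ be a nonzero polynomial over $K_0$, normalized so that its largest coefficient has modulus one. The limit of $R(Z_I)$ is the value at $y_I$ of a nonzero polynomial over $k_0$, so it is nonzero. Hence $Z_I$ is algebraically independent over $K_0$. Define a derivation on $K_0(Z_I)$ by

$$D|_{K_0}=0,\qquad DZ_j=\delta_{ij}\quad(j\in I).$$

For normalized $R$, the element $D(R(Z_I))$ is bounded, so $D(R(Z_I))\preccurlyeq R(Z_I)$. Passing to quotients shows that $D$ is monotone. By Lemma 5, it extends monotonically to the algebraic closure of $K_0(Z,Z^1,Z^2,\ldots)$.

Put $Y^r:=\operatorname{Re}DZ^r$, coordinate by coordinate. Monotonicity and Lemma 6 give

$$\|Y^r\|\preccurlyeq\|Z^r\|,\qquad\|Y^r-Y^s\|\preccurlyeq\|Z^r-Z^s\|,\qquad\langle Y^r,\nabla g(Z^r)\rangle=\operatorname{Re}D(g(Z^r))\preccurlyeq g(Z^r)$$

for each function $g$ above. If $Z^r=Z$, then also $Y^r_j=\delta_{ij}$ for $j\in I$. These finitely many bounds hold with one real constant. For most $\nu$, representatives of the $Y^r$ therefore form a selection with that constant on the chosen points. This contradicts $\Lambda_\nu\to\infty$ and proves the claim.

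Theorem 3 in Appendix A now gives selections $w^\nu$ of $S^\nu_\Lambda$ on $\mathbb R^n$ with a common Lipschitz constant. The vectors $w^\nu(z^\nu)$ are bounded, and the orthogonality follows from $Q_l^\nu(z^\nu)\to Q_l(y)=0$. □

### 3.2 The Displacement Inequality

Under hypothesis (8) below, the triangle inequality bounds the displacement by $2\delta M$. The proposition replaces $M$ by almost its square root.

**Proposition 1** *Let $\mathcal G$ be a semialgebraic family of $C^1$ functions on $\mathbb R^n$, and let $\alpha\in(1/2,1)$. There is $C=C(\mathcal G,\alpha)$ with the following property. Let $G\in\mathcal G$, $\delta>0$ and $t_0<\dots<t_M$. Let $x,N$ be continuous paths with $x(t)=x(t_0)-\int_{t_0}^t\nabla G(x)\,ds+N_t-N_{t_0}$. Suppose that, for all $0\le i<j\le M$,*

$$\int_{t_i}^{t_{i+1}}\|\nabla G(x)\|\,dt\le\delta,\qquad\int_{t_i}^{t_{i+1}}|G(x)|\,dt\le\delta^2,\qquad\sup_{s,t\in[t_i,t_j]}\|N_t-N_s\|\le\delta(j-i)^\alpha.\tag{8}$$

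*Then $\|x(t_M)-x(t_0)\|\le C\delta M^\alpha$.*

*Proof.* Write $x_i=x(t_i)$. If the assertion fails, there is a sequence of examples, indexed by $\nu$, with

$$B_\nu:=\max_{i<j}\frac{\|x_j-x_i\|}{\delta(j-i)^\alpha}\to\infty,\qquad B_\nu\ge1.$$

We usually suppress $\nu$. Restrict each example to a maximizing interval, so that the maximum occurs at $(0,M)$.

Enlarge $\mathcal G$ to the semialgebraic family of all $R^{-2}G(z+R\,\cdot)$ with $z\in\mathbb R^n$ and $R>0$. The substitution $x\mapsto(x-z)/R$ preserves the hypotheses, with $\delta/R$ in place of $\delta$. We may thus assume

$$x_0=0,\qquad\|x_M\|=1,\qquad\|x_j-x_i\|\le\Big(\frac{j-i}M\Big)^\alpha,\qquad\delta=\frac{M^{-\alpha}}{B_\nu}.\tag{9}$$

Since $1\le2\delta M$, we have $M\to\infty$. Therefore

$$y(s):=\lim_\nu x_{\lfloor sM\rfloor},\qquad s\in[0,1],$$

is $\alpha$-Hölder, with $y(0)=0$ and $\|y(1)\|=1$. We define types from the normalized sequence $G^\nu$.

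*Step 1: Young's estimate.* Let $w$ be $\Lambda$-Lipschitz and satisfy (7). Put

$$d_{ij}:=\int_{t_i}^{t_j}\nabla G(x)\,dt,\qquad\Xi_{ij}:=\langle w(x_i),d_{ij}\rangle.$$

By (8) and (9), $\|d_{ij}\|\le2((j-i)/M)^\alpha$. On $[t_i,t_{i+1}]$ we have $\|x(t)-x_i\|\le2\delta$. Comparing $w(x_i)$ with $w(x(t))$ and using (7) gives

$$|\Xi_{i,i+1}|\le2\Lambda\delta^2+\Lambda\delta^2\le3\Lambda M^{-2\alpha}.$$

For $j-i\ge2$, let $l=\lfloor(i+j)/2\rfloor$. Then

$$|\Xi_{ij}-\Xi_{il}-\Xi_{lj}|=|\langle w(x_i)-w(x_l),d_{lj}\rangle|\le2\Lambda\Big(\frac{j-i}M\Big)^{2\alpha},$$

and $(l-i)^{2\alpha}+(j-l)^{2\alpha}\le(2/3)^{2\alpha-1}(j-i)^{2\alpha}$. Induction on $j-i$ yields

$$|\Xi_{ij}|\le\frac{3\Lambda}{1-(2/3)^{2\alpha-1}}\Big(\frac{j-i}M\Big)^{2\alpha}.\tag{10}$$

*Step 2: times with a common type.* Fix a type $(I,(Q_l))$, and let $\Sigma$ be the set of $s\in[0,1]$ for which $y(s)$ has this type. Fix $s\in\Sigma$. Apply Lemma 1 with $z^\nu=x_{\lfloor sM\rfloor}$, once for each $i\in I$, and call the limit vectors $w^{(i)}$.

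The oscillation of $N$ is at most $\delta M^\alpha=1/B_\nu\to0$. Passing to the limit in (10) therefore gives

$$|\langle w^{(i)},y(t)-y(s)\rangle|\le C_s(t-s)^{2\alpha},\qquad t>s.$$

If also $t\in\Sigma$, then $Q_l$ vanishes at both $y(s)$ and $y(t)$, so

$$|\langle\nabla Q_l(y(s)),y(t)-y(s)\rangle|\le C\|y(t)-y(s)\|^2\le C(t-s)^{2\alpha}.$$

The $w^{(i)}$ are linearly independent, as are the $\nabla Q_l(y(s))$. The two groups are mutually orthogonal, so together they form a basis of $\mathbb R^n$. Consequently, for some integer $C_s'$,

$$\|y(t)-y(s)\|\le C_s'(t-s)^{2\alpha}\qquad\text{for all }t\in\Sigma,\ t>s.$$

*Step 3: the contradiction.* Split each $\Sigma$ according to the value of $C_s'$. This covers $[0,1]$ by countably many sets on each of which $y$ is Hölder of order $2\alpha>1$. The function $s\mapsto\langle y(1),y(s)\rangle$ maps each such set to a Lebesgue null set. But it is continuous and takes the values $0$ and $1$, so its image contains $[0,1]$. □

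## 4 Convergence Properties of $H_\mu(\mathbf x(t))$

In this section and the next, we fix a sample in $\Omega_a$ for which (6) holds. Constants may depend on this sample. Put $\Delta:=1/(4L)$. The next lemma uses the time-window technique of [21, 17].

**Lemma 2** *Suppose that Assumption 1(i) holds.*

*(i) $F(\mathbf x(t))$ converges, $\nabla F(\mathbf x(t))\to0$, and $\sup_{0\le s\le T}\|\mathbf x(t+s)-\mathbf x(t)\|\to0$ for each fixed $T$.*

*(ii) Let $x^*$ be a cluster point, let (5) hold on a closed ball $\mathcal B$ centered at $x^*$, and let $0<r<\min\{a,1/(2\theta-1)\}$. There is $C$ such that, whenever $t_0\in\Delta\mathbb N$, $\mathbf x([t_0,t_0+\tau])\subset\mathcal B$ and $1\le T\le\tau$,*

$$\int_{t_0+T}^\infty\|\nabla F(\mathbf x)\|^2dt\le CT^{-r},\qquad\int_{t_0+T}^{t_0+\min\{2T,\tau\}}|F(\mathbf x)-F(x^*)|\,dt\le CT^{1-\frac{1+r}{2\theta}}.\tag{11}$$

*The constant $C$ does not depend on $t_0$, $\tau$ or $T$.*

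*Proof.* Put $x_j=\mathbf x(j\Delta)$ and $g_j=\|\nabla F(x_j)\|$. Let $d_j$ and $e_j$ be the maxima of $\|\mathbf x(t)-x_j\|$ and $\|N_t-N_{j\Delta}\|$ over $[j\Delta,(j+1)\Delta]$. By (6) and Hölder's inequality,

$$\sum_{j\le i<2j}e_i^2\le K_\gamma^2\,j^{1-2\gamma}U_{j\Delta}^{2\gamma}.$$

Taking $\gamma$ close to $1/2$ and summing dyadically gives

$$\sum_{i\ge j}e_i^2\le C_r(1+j)^{-r},\qquad0<r<a.\tag{12}$$

From $d_j\le\Delta g_j+d_j/4+e_j$ we obtain

$$d_j\le\tfrac43(\Delta g_j+e_j),\qquad\|x_{j+1}-x_j+\Delta\nabla F(x_j)\|\le\tfrac13\Delta g_j+\tfrac43e_j.$$

Since $\nabla F$ is $L$-Lipschitz, it follows that

$$F(x_{j+1})-F(x_j)\le-\tfrac29\Delta g_j^2+\tfrac43g_je_j+\tfrac4{9\Delta}e_j^2\le-\tfrac19\Delta g_j^2+C_1e_j^2.$$

Thus $F(x_j)+C_1\sum_{i\ge j}e_i^2$ decreases to a finite limit $F_\infty$. Let $E_j\ge0$ be its excess over this limit. Then $\sum_{i\ge j}g_i^2\le CE_j$. In particular $g_j\to0$ and $d_j\to0$, which proves (i).

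For (ii), note that $F(x^*)=F_\infty$. Put $j_0=t_0/\Delta$ and $E_j'=E_{j_0+j}$, and suppose that $j\ge1$ and $2j\Delta\le\tau$. Some $i\in[j,2j)$ satisfies $g_{j_0+i}^2\le CE_j'/j$. By (5) and (12),

$$E_{2j}'\le E_i'\le C(E_j'/j)^{1/(2\theta)}+Cj^{-r}.$$

Set $b_j=j^rE_j'$ and $\eta=(1+r)/(2\theta)-r>0$. Since $1/(2\theta)\le1$,

$$b_{2j}\le Cj^{-\eta}(1+b_j)+C.$$

Choose $J$, independently of $t_0$, with $CJ^{-\eta}\le1/2$. As $b_J\le J^rE_0$, the numbers $b_{2^lJ}$ are uniformly bounded while $2^lJ\Delta\le\tau$. Monotonicity gives $E_j'\le C(1+j)^{-r}$ whenever $j\Delta\le\tau$.

On the $i$th window, $\|\nabla F(\mathbf x)\|\le C(g_i+e_i)$. This proves the first bound in (11). The second follows from the first, (5) and Hölder's inequality. □

## 5 Convergence Properties of $\mathbf x(t)$ and $\bar{\mathbf x}(t)$

We first convert an integrated objective gap into a displacement bound. This step does not use the Łojasiewicz inequality.

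**Lemma 3** *Suppose that Assumption 1 holds. Fix a closed ball $\mathcal B$, numbers $0<q<p$, a level $F^*$ and a constant $C_0$. The following holds for all sufficiently large $T$. If $J$ is a compact interval of length at most $T$, $\mathbf x(J)\subset\mathcal B$, and*

$$\int_J\big(|F(\mathbf x(t))-F^*|+\|\sigma_t\|_{\rm F}^2\big)\,dt\le C_0T^{-2p},$$

*then $\|\mathbf x(t)-\mathbf x(\min J)\|<T^{-q}$ for every $t\in J$.*

*Proof.* Choose an integer $d$ and a number $\alpha\in(1/2,1)$ such that

$$dq\ge1+2p,\qquad(1+2p)(4\alpha-2)-2p\alpha<-q.\tag{13}$$

The second condition holds for $\alpha$ close to $1/2$. Let $\mathcal G$ be the semialgebraic family of functions $F_2+P$, where $P$ is a polynomial of degree at most $d$.

Suppose the conclusion fails, and put $z=\mathbf x(\min J)$. Shorten $J$ so that it ends when $\|\mathbf x(t)-z\|$ first reaches $T^{-q}$. Let $P$ be the degree-$d$ Taylor polynomial of $F_1-F^*$ at $z$. Put $G=F_2+P$ and $\eta=T^{-1-2p}$. Along $\mathbf x(J)$,

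$$|F-F^*-G|+\|\nabla F-\nabla G\|\le CT^{-dq}\le C\eta.$$

On $J$, the path solves the equation of Proposition 1 for $G$, with perturbation

$$\widetilde N_t=N_t+\int_{\min J}^t(\nabla G-\nabla F)(\mathbf x)\,ds.$$

Consider the measure on $J$ with density

$$|G(\mathbf x)|+\eta\|\nabla G(\mathbf x)\|+\|(\nabla G-\nabla F)(\mathbf x)\|+\|\sigma_t\|_{\rm F}^2.$$

Since $\nabla F$ is bounded on $\mathcal B$, its mass is at most $CT^{-2p}$, which is at most one for large $T$. Divide $J$ into $M\le CT^{-2p}\eta^{-2}$ intervals of mass at most $\eta^2$.

On each interval, $\int\|\nabla G(\mathbf x)\|\le\eta$ and $\int|G(\mathbf x)|\le\eta^2$. By (6), the oscillation of $\widetilde N$ over $l$ consecutive intervals is at most $(K_{1-\alpha}+1)(l\eta^2)^{1-\alpha}$. Hence (8) holds with

$$\delta=(K_{1-\alpha}+1)\eta^{2-2\alpha}\ge\eta.$$

Proposition 1 gives

$$T^{-q}\le C\delta M^\alpha\le C\eta^{2-4\alpha}T^{-2p\alpha}=CT^{(1+2p)(4\alpha-2)-2p\alpha}.$$

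The constant is independent of $J$ and $T$, so this contradicts (13) for large $T$. □

**Theorem 1** *Suppose that Assumption 1 holds, and let $a>0$. The following is true almost surely on $\Omega_a$, and hence almost surely if $\mathbb E[U_t]\le C(1+t)^{-a}$.*

*If $\mathbf x$ has a cluster point $x^*$ at which $H_\mu$ satisfies the Łojasiewicz inequality with an exponent $\theta\in[1/2,1)$ such that*

$$a>2\theta-1,$$

*then $\mathbf x(t)\to x^*$, $\nabla H_\mu(x^*)=0$, and*

$$\|\mathbf x(t)-x^*\|=O(t^{-q})\qquad\text{for every }q<\kappa(a,\theta).$$

*Proof.* The point $x^*$ is critical by Lemma 2(i). Let (5) hold on the closed ball $\mathcal B$ of radius $R$ centered at $x^*$.

Fix $0<q<p<\kappa(a,\theta)$, and set $r=2\theta(1+2p)-1$. By (4),

$$2p\le r<\min\Big\{a,\frac1{2\theta-1}\Big\},\qquad1-\frac{1+r}{2\theta}=-2p.$$

Suppose that $t_0\in\Delta\mathbb N$ and $\mathbf x([t_0,t_0+\tau])\subset\mathcal B$. We have (11) and $U_{t_0+T}\le U_T\le CT^{-2p}$. Lemma 3 therefore provides $T_1\ge1$, independent of $t_0$ and $\tau$, such that

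$$\|\mathbf x(t_0+s)-\mathbf x(t_0+T)\|\le T^{-q}\qquad\text{for }T_1\le T\le s\le\min\{2T,\tau\}.\tag{14}$$

Enlarge $T_1$ so that $\sum_{j\ge0}(2^jT_1)^{-q}\le R/3$. By Lemma 2(i), we can choose $t_0\in\Delta\mathbb N$ such that $\|\mathbf x(t)-x^*\|\le R/3$ throughout $[t_0,t_0+T_1]$.

If the path subsequently first reached $\partial\mathcal B$ at time $t_0+\tau$, summing (14) over $T=2^jT_1\le\tau$ would give $\|\mathbf x(t_0+\tau)-x^*\|\le2R/3$. This is impossible, so (14) holds for all $\tau$. Summing it over dyadic intervals shows that $\mathbf x(t)$ converges with error $O(t^{-q})$. The limit must be the cluster point $x^*$. □

**Corollary 1** *In the setting of Theorem 1, suppose also that $A$ is surjective and $h$ is $L_h$-Lipschitz. Then*

$$\bar{\mathbf x}(t):=\mathbf x(t)-A^T(AA^T)^{-1}\big(A\mathbf x(t)-\operatorname{prox}_{\mu h}(A\mathbf x(t))\big)$$

*converges at the same rate to a point $\bar x$ with*

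$$\operatorname{dist}(0,\partial H(\bar x))\le\frac{\mu L_fL_h}{\sqrt{\lambda_{\min}(AA^T)}}.$$

*Proof.* The map $\mathbf x\mapsto\bar{\mathbf x}$ is Lipschitz. The remaining assertion is the estimate behind [10, Lemma 1]. The vector $v=\nabla h_\mu(Ax^*)$ lies in $\partial h(A\bar x)$ and satisfies $A^Tv=-\nabla f(x^*)$. Thus $\nabla f(\bar x)-\nabla f(x^*)\in\partial H(\bar x)$, while $\|\bar x-x^*\|\le\mu L_h/\sqrt{\lambda_{\min}(AA^T)}$. □

**Remark 2** Assumption 1(ii) enters only through Lemma 3. If $a>1$, choose instead $1<r<\min\{a,1/(2\theta-1)\}$. The first bound in (11), the Cauchy–Schwarz inequality and (6) bound the displacement in (14) by $CT^{(1-r)/2}$. The rest of the proof is unchanged. Thus Assumption 1(i) alone gives the convergence assertion of [10, Theorem 4], without boundedness and with every exponent below (3).

**Remark 3** For least squares with an $\ell_1$, MCP or SCAD regularizer, $H_\mu$ is $C^1$ and has finitely many quadratic pieces. Each quadratic satisfies (5) with $\theta=1/2$, and hence so does $H_\mu$. For these problems every $a>0$ is admissible, and $\kappa=a/2$.

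## 6 Optimality of the Threshold and the Rate

Our examples use the noise to hold the trajectory at a place where the gradient does not vanish.

**Lemma 4** *Let $k>2$. There are a compactly supported semialgebraic $C^2$ function $\psi$ on $\mathbb R^2$, a compactly supported smooth vector field $V$, a nonempty bounded open set $\mathcal T$ and $\eta>0$ with the following properties. The function $\Theta(\xi)=k\xi_1+\psi(\xi)$ satisfies $\|\nabla\Theta\|\ge\eta$. For a scalar Brownian motion $W$, a solution of*

$$d\xi=(-\nabla\Theta(\xi)+e_t)\,dt+V(\xi)\,dW,\qquad\xi(0)\in\mathcal T,$$

*almost surely cannot reach $\partial\mathcal T$ as long as $\|e_t\|\le\eta$.*

*Proof.* Let $o=(\sqrt3,0)$ and

$$\beta_1(\xi)=\|\xi\|^2-1,\qquad\beta_2(\xi)=1-\|\xi-o\|^2,\qquad\mathcal T=\{\beta_1<0,\ \beta_2<0\}.$$

The boundary of $\mathcal T$ consists of two closed arcs $\mathcal A_i\subset\{\beta_i=0\}$. At their common endpoints, $\langle\xi,\xi-o\rangle=-1/2$.

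Any two smooth embeddings of a compact interval in the plane differ by a compactly supported diffeomorphism [12, Chapter 8]. Choose such a diffeomorphism $\Phi$ taking $\mathcal A_1$ into $\{\xi_1=0\}$, with the outer side of the arc going to $\{\xi_1>0\}$. The gradient of $k\Phi_1$ is bounded away from zero, and on $\mathcal A_1$ it is a positive multiple of $\xi$.

Approximate $k\Phi_1-k\xi_1$ in $C^1$ by a polynomial times a fixed semialgebraic $C^2$ cutoff, and call the result $\psi$. For a sufficiently close approximation, $\nabla\Theta$ is bounded away from zero and

$$\langle\nabla\Theta,\xi\rangle>0\ \text{ on }\mathcal A_1,\qquad\langle\nabla\Theta,\xi-o\rangle<0\ \text{ at the two endpoints}.$$

The subset of $\mathcal A_2$ where $\langle\nabla\Theta,\xi-o\rangle\ge0$ is therefore a compact subset of the open unit disk. Choose $V$ orthogonal to $\xi-o$, compactly supported in that disk, and large enough that $\|V\|^2>2\langle\nabla\Theta,\xi-o\rangle$ on $\mathcal A_2$.

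Near $\mathcal A_i$, the process $\beta_i(\xi(t))$ has no martingale part. For $e_t=0$, Itô's formula gives the drifts

$$-2\langle\nabla\Theta,\xi\rangle\quad(i=1),\qquad2\langle\nabla\Theta,\xi-o\rangle-\|V\|^2\quad(i=2).$$

Each is strictly negative near the corresponding arc, and remains so for $\|e_t\|\le\eta$ if $\eta$ is small. Thus neither $\beta_i$ can reach zero from below at a first exit time. □

**Theorem 2** *Let $\theta\in(1/2,1)$ and $a\in[2\theta-1,1/(2\theta-1))$ be rational. There is an instance of (2) satisfying Assumption 1, with $h=0$, $A=I$, a deterministic initial point, and $\sigma_t=\sigma(\mathbf x(t))$ for a bounded Lipschitz map $\sigma$, for which the following hold almost surely with deterministic constants.*

*The trajectory is bounded, $U_t\le C(1+t)^{-a}$, and $H_\mu$ satisfies the Łojasiewicz inequality with exponent $\theta$ at every cluster point. Moreover:*

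*(i) If $a=2\theta-1$, the cluster set is a circle.*

*(ii) If $a>2\theta-1$, then $f$ is semialgebraic, $\mathbf x(t)\to0$, and $\|\mathbf x(t)\|\ge c(1+t)^{-\kappa(a,\theta)}$.*

*Proof.* Multiplying $f$ and $\sigma$ by constants reduces any prescribed $\lambda,\rho$ to $\lambda=\rho=1$. Put $k=1/(1-\theta)>2$, and define $p\in(1,\infty]$ by

$$1+a=\frac{2(k-1)}{k-2/p}.\tag{15}$$

Case (i) corresponds to $p=\infty$. In case (ii), $p$ is rational and $\kappa(a,\theta)=1/(kp-2)$. The state will be $(y,u,z)$, with $y\in\mathbb R^2$ and $u\in\mathbb R$.

*Step 1: the slow potential.* In case (ii), let $z\in\mathbb R$, $\varphi(z)=z_+^p$ and $\Gamma=(0,\infty)$. Take a compactly supported semialgebraic $C^2$ function $\chi$ equal to one on $[-1,1]$, and set

$$v(u,z)=z_+^p\chi(u/z)-u,$$

where the first term is zero for $z\le0$. That term is homogeneous of degree $p>1$ and $C^2$ away from the origin. Hence $v^2$ has a locally Lipschitz gradient.

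In case (i), let $z\in\mathbb R^2$. We use a spiral potential of the classical "Mexican hat" kind; see [1]. Parametrize the spiral $\vartheta\mapsto(1+1/\vartheta)(\cos\vartheta,\sin\vartheta)$, $\vartheta\ge1$, by arc length $s\ge1$. Successive turns are at distance comparable to $s^{-2}$. For small $c$, normal coordinates $(s,\zeta)$ are therefore valid on $|\zeta|\le cs^{-2}$, with bounded derivatives of each order.

In this tube, let $\varphi=e^{-s}\chi_0(s^2\zeta/c)$, smoothly cut off near $s=1$. Here $\chi_0$ is smooth, supported in $(-1,1)$ and equal to one near zero. Every derivative of $\varphi$ is $O(s^Ce^{-s})$, so its extension by zero is $C^\infty$. Let $\Gamma$ be the part of the spiral beyond the cutoff, and put $v(u,z)=\varphi(z)-u$.

In both cases, $\Gamma$ is a trajectory of $-\nabla\varphi$ along which $\varphi$ decreases to zero, and

$$\|\nabla\varphi\|=c\,\varphi^{1-1/p}\quad\text{on }\Gamma.\tag{16}$$

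*Step 2: the objective and the noise.* Put $b=u_+^{k-1}$. With $\psi$ and $V$ from Lemma 4, define

$$g(y,u)=|y_1+u|^k+b^2\psi(y/b),\qquad f=g+\tfrac12v^2,\qquad\sigma=\big(bV(y/b),0,0\big).$$

Terms involving $y/b$ are zero when $b=0$, and any further columns of $\sigma$ are zero.

By homogeneity in $(y,b)$, the map $\sigma$ is locally Lipschitz. So is $\nabla g$, since the only term of $\nabla^2g$ involving $b''(u)$ is $O(b|b''|)=O(u^{2k-4})$. We cut off $g$, $v^2$ and $\sigma$ outside a large ball, using semialgebraic or smooth cutoffs as appropriate. Assumption 1 then holds, and $\sigma$ is bounded and Lipschitz.

*Step 3: the Łojasiewicz inequality.* Consider a point $(0,0,z^*)$, where $\|z^*\|=1$ in case (i) and $z^*=0$ in case (ii). At this point $f=0$ and $\partial_uv=-1$.

Off the support of the $\psi$-term, $g=|y_1+u|^k$. On that support, $y=O(b)=o(u)$ as $u\to0$, and therefore

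$$g=u^k(1+o(1)),\qquad\nabla_yg=b\big(\nabla\Theta(y/b)+o(1)\big),\qquad\partial_ug=b(k+o(1)).\tag{17}$$

These expansions hold uniformly whenever $y/b$ is bounded. Since $\|\nabla\Theta\|\ge\eta$, in both regions we have

$$|g|^\theta+|\partial_ug|\le C\|\nabla_yg\|\le C\|\nabla f\|$$

near the point. From $\partial_uf=\partial_ug+v\,\partial_uv$ we also get $|v|\le C\|\nabla f\|$. As $1/\theta<2$, this proves (5).

*Step 4: the trajectory.* Put $\omega=(\varphi(z)-u)/\varphi(z)^{k-1}$ and $\xi=y/b$. Start in the set

$$z\in\Gamma,\qquad\varphi(z)\le\varphi_0,\qquad1<\omega<2k,\qquad\xi\in\mathcal T.\tag{18}$$

Below, $o(1)$ is uniform on this set as $\varphi_0\to0$.

On (18), $u=\varphi(1+o(1))$, and $v=\varphi-u$ in a neighborhood. The coordinates $u$ and $z$ carry no noise and satisfy

$$\dot z=-v\nabla\varphi(z),\qquad\dot u=v-\partial_ug=O(b).$$

Thus $z$ follows $\Gamma$. By (16), $\dot\varphi=-v\|\nabla\varphi\|^2=o(b)$, so $\varphi$ decreases and cannot reach zero in finite time. Also $\dot b/b=O(u^{k-2})=o(1)$. Using (17), we obtain

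$$\dot\omega=k-\omega+o(1),\qquad d\xi=\big(-\nabla\Theta(\xi)+o(1)\big)\,dt+V(\xi)\,dW.$$

For small $\varphi_0$, the first equation keeps $\omega$ in $(1,2k)$, and Lemma 4 keeps $\xi$ in $\mathcal T$. Hence the trajectory never leaves (18).

It follows that $-\dot\varphi$ lies between two positive multiples of $\varphi^{k+1-2/p}$. Consequently,

$$c(1+t)^{-1/(k-2/p)}\le\varphi(z(t))\le C(1+t)^{-1/(k-2/p)}.$$

By (15), $\|\sigma_t\|_{\rm F}^2\le Cb^2\le C(1+t)^{-1-a}$, which gives the bound on $U_t$. Moreover $(y,u)\to0$.

In case (i), $z(t)$ traverses the whole tail of the spiral, so its cluster set is the unit circle. In case (ii), $z(t)=\varphi^{1/p}$ is comparable to $(1+t)^{-1/(kp-2)}$. Step 3 applies at all the resulting cluster points. □

**Remark 4** The exponent $\kappa(a,\theta)$ cannot be increased for any admissible pair. For irrational parameters in the range of Theorem 2, use nearby rational values $\theta'\le\theta$ and $a'\ge a$. The same approximation gives a divergent example whenever $0<a<2\theta-1$.

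For $a\ge1/(2\theta-1)$, use the noiseless flow of $|x|^k$ near zero, with rational $k\uparrow1/(1-\theta)$. For $\theta=1/2$, take $n=1$, $H=0$ and $\sigma_t=(1+t)^{-(1+a)/2}$. The error is then Gaussian with standard deviation $c(1+t)^{-a/2}$.

**Remark 5** For $a>1$, the examples in Theorem 2(ii) satisfy every hypothesis of [10, Theorem 5(ii)]. That theorem asserts

$$\mathbb E\|\mathbf x(t)-x^*\|=O\big(t^{-a/2}+t^{-(1-\theta)/(2\theta-1)}\big).$$

For $\theta=3/4$ and $a=3/2$, this would be $O(t^{-1/2})$. Our example has error at least $c(1+t)^{-1/3}$ almost surely, so the asserted rate fails.

## 7 Conclusion

For smooth losses and semialgebraic regularizers, trajectories of (2) with a Łojasiewicz cluster point converge as soon as $a>2\theta-1$. Under Assumption 1, this threshold is sharp, and the worst-case almost-sure rate exponent is exactly $\kappa(a,\theta)$. We have not addressed the endpoint $q=\kappa$, upper bounds in expectation, or the iterates of the discrete ADMM scheme.

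## A Some Technical Results

**Theorem 3 (Finiteness Principle)** [7, Theorem 1.1] *Let $S$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that $S$ has a $\Lambda$-Lipschitz selection on every subset of at most $2^{n+1}$ points. Then it has a $\gamma_n\Lambda$-Lipschitz selection on the whole space, where $\gamma_n$ depends only on $n$.*

The next two lemmas adapt known facts about monotone derivations [2, Chapter 6] and derivations on real closed fields [8]. We prove the forms used above.

**Lemma 5 (Extension of Monotone Derivations)** *Let $\mathbb K\subset{}^*\mathbb C$ be a countable algebraically closed field. Every monotone derivation from a subfield of $\mathbb K$ to ${}^*\mathbb C$ extends to a monotone derivation on $\mathbb K$.*

*Proof.* By Zorn's lemma, take a maximal monotone extension $D$, with domain $K\subset\mathbb K$. Suppose that $K\ne\mathbb K$.

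*Case 1: $K$ is not algebraically closed.* Choose $y\notin K$ algebraic over $K$ of least degree $d\ge2$. Let $Q$ be its monic minimal polynomial, with roots $y=y_1,\dots,y_d$. Number them so that $\delta:=|y-y_2|=\min_{i\ge2}|y-y_i|$.

The derivation extends uniquely to $K(y)$. Every polynomial of degree less than $d$ splits over $K$, so each nonzero element of $K(y)$ is an element of $K$ times a product of factors $y-c$ with $c\in K$. It suffices to prove $D(y-c)\preccurlyeq y-c$ for all $c\in K$.

First suppose that $u:=y-c\preccurlyeq\delta$. Write $Q(c+Y)=\sum_jq_jY^j$. Applying $D$ to $\sum_jq_ju^j=0$ gives

$$Q'(y)Du=-\sum_j(Dq_j)u^j\preccurlyeq\sum_j|q_j||u|^j\le\prod_i(|u|+|y_i-c|)\preccurlyeq|u|\prod_{i\ge2}|y-y_i|.$$

The last product is $|Q'(y)|$, so $Du\preccurlyeq u$.

Next, some root $c_0$ of $Q'$ satisfies $y-c_0\preccurlyeq\delta$. Otherwise, with $c$ ranging over the roots of $Q'$, the polynomial

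$$\frac{Q'(y+s(y_2-y))}{Q'(y)}=\prod_c\Big(1+s\,\frac{y_2-y}{y-c}\Big)$$

would differ from $1$ by infinitesimal coefficients. Its formal integral over $0\le s\le1$ would then be nonzero, contradicting $Q(y_2)=Q(y)$. Note that $c_0\in K$.

For every remaining $c\in K$, we have $\delta\preccurlyeq y-c$, and hence

$$D(y-c)=D(y-c_0)+D(c_0-c)\preccurlyeq y-c.$$

The extension is monotone, contrary to maximality.

*Case 2: $K$ is algebraically closed.* Choose $y\in\mathbb K\setminus K$. We may prescribe $Dy=b$ arbitrarily. By factorization, the extension to $K(y)$ is monotone provided that

$$b-Dc\preccurlyeq y-c\qquad\text{for all }c\in K.\tag{19}$$

If some $c_0\in K$ satisfies $y-c_0\preccurlyeq y-c$ for every $c\in K$, take $b=Dc_0$.

Otherwise, since $K$ is countable, there are $c_j\in K$ such that each ratio $(y-c_{j+1})/(y-c_j)$ is infinitesimal and every $c\in K$ satisfies $|y-c_j|\le|y-c|$ for some $j$. Consider the conditions

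$$|b-Dc_{j+1}|\le|y-c_j|,\qquad j\ge1.$$

Any finitely many are satisfied by $b=Dc_J$ for large $J$, because $D(c_J-c_{j+1})\preccurlyeq y-c_{j+1}$. In the ultrapower, a countable system of semialgebraic conditions is solvable whenever each finite subsystem is (countable saturation [9]). Let $b$ be a common solution. If $|y-c_j|\le|y-c|$, then

$$b-Dc=(b-Dc_{j+1})+D(c_{j+1}-c)\preccurlyeq y-c.$$

This proves (19) and again contradicts maximality. □

**Lemma 6 (Chain Rule)** *Let $g:{}^*\mathbb R^n\to{}^*\mathbb R$ be a semialgebraic $C^1$ function defined over a subfield $K_0\subset{}^*\mathbb R$, and let $Z\in{}^*\mathbb R^n$. If $D$ is a derivation on the algebraic closure of $K_0(Z)$ that vanishes on $K_0$, then*

$$D(g(Z))=\sum_i\partial_ig(Z)\,DZ_i.$$

*Proof.* Choose a transcendence basis $u=(u_1,\dots,u_j)$ over $K_0$ among the coordinates of $Z$. No nonzero polynomial over $K_0$ vanishes at $u$. Hence every $K_0$-semialgebraic set containing $u$ contains a neighborhood of $u$. In particular, any $K_0$-semialgebraic function $\phi$ defined at $u$ is $C^1$ near $u$.

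The value $\phi(u)$ is algebraic over $K_0(u)$. Clear denominators in its minimal polynomial to obtain a polynomial $Q$ over $K_0$ with

$$Q(u,\phi(u))=0,\qquad\partial_{j+1}Q(u,\phi(u))\ne0.$$

The identity $Q(\cdot,\phi(\cdot))=0$ holds near $u$. Differentiating it, and separately applying $D$ at $u$, gives

$$D(\phi(u))=\sum_l\partial_l\phi(u)\,Du_l.$$

Every coordinate of $Z$ is a specified real root of a polynomial over $K_0(u)$. Thus $Z=\Phi(u)$ for a $K_0$-semialgebraic map $\Phi$. Apply the last formula to the coordinates of $\Phi$ and to $g\circ\Phi$, and use the ordinary chain rule. If $j=0$, all these elements are algebraic over $K_0$ and both sides vanish. □

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

[2] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven. *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton University Press, 2017.

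[3] M. Benaïm. On strict convergence of stochastic gradients, 2016. arXiv:1610.03278.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions, 2026. arXiv:2604.17060.

[6] S. Dereich and S. Kassing. Cooling down stochastic differential equations: Almost sure convergence. *Stochastic Process. Appl.*, 152:289–311, 2022.

[7] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 28:1641–1705, 2018.

[8] A. Fornasiero and E. Kaplan. Generic derivations on o-minimal structures. *J. Math. Log.*, 21(2), 2021.

[9] R. Goldblatt. *Lectures on the Hyperreals*. Springer, 1998.

[10] J. Guo, X. Wang, and X. Xiao. Continuous-time analysis of a stochastic ADMM method for nonconvex composite optimization. Preprint, October 2025.

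[11] I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.*, 20:2717–2767, 2018.

[12] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[13] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures, 2025. arXiv:2511.06868.

[14] R. Maulen-Soto, J. Fadili, and H. Attouch. An SDE perspective on stochastic convex optimization. *Math. Oper. Res.*, 2024.

[15] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 243, 1985.

[16] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 27:661–696, 1994.

[17] J. Qiu, L. Jiang, and A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828.

[18] J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis, 2024. arXiv:2405.16954.

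[19] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

[20] L. Simon. Schauder estimates by scaling. *Calc. Var. Partial Differential Equations*, 5:391–407, 1997.

[21] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 125(5):1715–1755, 2015.

[22] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67:251–282, 1936.
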